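\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newenvironment{dem}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\eps}{\varepsilon}
\newcommand{\transp}[1]{#1^{\!\top}}
\newcommand{\thetaML}{\theta^{\mathrm{ML}}}
\newcommand{\qB}{q^{\mathrm{B}}}
\newcommand{\qV}{q^{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}
\DeclareMathOperator{\Tr}{Tr}

\title{Laplace's rule of succession for convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

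\begin{document}
\maketitle

After $t$ observations from an alphabet of $k$ letters, Laplace's rule of
succession gives probability $(t_y+1)/(t+k)$ to a letter $y$ seen $t_y$
times. Unlike the maximum likelihood (ML) predictor, it comes with a
guarantee at every sample size: for i.i.d.\ data with any law, its $\chi^2$
and Kullback--Leibler risks are at most $(k-1)/(t+1)$ \cite{KOPS15,MG22}.

Ollivier \cite{Oll15} looked for a version of this rule in more general
models that would not require integration over the parameter. For
exponential families, he approximated Bayesian predictors by an average of
ML and sequential normalized maximum likelihood (SNML). For smooth models,
he identified a vector field $V$ along which the posterior is shifted from
the ML estimate, and suggested using it for regularization. These results are
asymptotic and assume that the ML estimate stays away from the boundary. They
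leave out small samples and unseen events, which are the reason for having a
rule of succession.

We show (Theorem~\ref{thm:main}) that Laplace's guarantee holds, with the
same constant, in every finite-dimensional \emph{convex model}: one in which
the density depends affinely on a parameter ranging over a compact convex
subset of $\R^d$. These are the mixture families of information geometry,
dual to exponential families \cite{AN00}. With the uniform prior, the
Bayesian predictor has $\chi^2$ risk at most $d/(t+1)$ for i.i.d.\ data from
the model. Its expected excess logarithmic loss is at most $d/(t+1)$ for any
exchangeable data. The densities may be unbounded and have different
supports. In every identifiable convex model, the constant $d$ in the
$\chi^2$ bound is asymptotically optimal.

Integration can then be removed at the price of a universal constant factor
(Theorem~\ref{thm:V}). The predictor is an ML estimator regularized in the
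direction of $V$, so this gives a finite-sample justification of Ollivier's
suggestion for convex models. Both theorems come from a single leave-one-out
inequality. SNML can fail this inequality, and constant pseudo-counts can
need $d^2$ instead of $d$ in it (Proposition~\ref{prop:neg}).

Because the bounds involve the dimension and nothing else, they pass to
infinite-dimensional models by approximation. For Gaussian location mixtures
in a fixed dimension $D$, with a sub-Gaussian mixing distribution, we find
that the minimax risk has exact order $(\ln t)^D/t$ for the $\chi^2$,
Kullback--Leibler and squared Hellinger losses (Theorem~\ref{thm:gauss}).
The lower bound was known. The best earlier upper bounds we know of are
larger by a logarithm, even for the Hellinger loss.

\paragraph{Notation and statement.}
A \emph{convex model of dimension $d$} is a family of probability densities
$p_\theta(x)$, $\theta\in\Theta$, such that $\Theta\subset\R^d$ is compact and
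convex with nonempty interior, and $\theta\mapsto p_\theta(x)$ is affine for
each $x$. Examples are the mixtures of $d+1$ given densities, a multinomial
observed through a known noisy channel, and the densities on a circle that
are trigonometric polynomials of bounded degree.

A \emph{predictor} assigns to each sample $x_{1:t}$ a probability density
$q(\cdot|x_{1:t})$, which does not depend on the order of the sample. We write
$x_{-i}$ for a sample with $x_i$ left out.

\begin{defi}
A predictor $q$ satisfies the \emph{Laplace inequality with constant $c$} if,
for every $n\geq1$, every sample $x_{1:n}$ and every $\theta\in\Theta$,
\begin{equation}
\label{eq:L}
\sum_{i=1}^n \frac{p_\theta(x_i)}{q(x_i|x_{-i})}\leq n+c.
\end{equation}
\end{defi}

This inequality characterizes the classical rule. Take the multinomial model
on $k$ letters and $c=k-1$. Append $y$ to a sample of size $t$ and apply
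\eqref{eq:L} to the point mass at $y$. This gives
$q(y|x_{1:t})\geq(t_y+1)/(t+k)$, and summing over $y$ forces equality.

If $x_1,\ldots,x_{t+1}$ are exchangeable, all terms in \eqref{eq:L} have the
same expectation.\footnote{This use of leave-one-out bounds is classical; see
\cite{FW02,MG22} for the logarithmic loss.} So, whatever the law of the data,
\begin{equation}
\label{eq:risk}
\E\,\frac{p_\theta(x_{t+1})}{q(x_{t+1}|x_{1:t})}\leq 1+\frac{c}{t+1},
\qquad
\E\ln\frac{p_\theta(x_{t+1})}{q(x_{t+1}|x_{1:t})}\leq \frac{c}{t+1}
\end{equation}
for every $\theta$. If the data are i.i.d.\ from $p_\theta$, the first bound reads
\begin{equation}
\label{eq:chi}
\E_\theta\,\chi^2\bigl(p_\theta\,\|\,q(\cdot|x_{1:t})\bigr)\leq\frac{c}{t+1},
\qquad \chi^2(p\|q)\deq\int\frac{p^2}{q}-1.
\end{equation}
Recall that $\Hel^2\leq\KL\leq\chi^2$, where
$\Hel^2(p,q)\deq\int(\sqrt p-\sqrt q)^2$.

The Bayesian predictor with uniform prior is
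\begin{equation}
\qB(y|x_{1:t})\deq
\frac{\int_\Theta p_\theta(y)\prod_{i=1}^t p_\theta(x_i)\dd\theta}
{\int_\Theta \prod_{i=1}^t p_\theta(x_i)\dd\theta}.
\end{equation}

\begin{thm}
\label{thm:main}
In every convex model of dimension $d$, the predictor $\qB$ satisfies the
Laplace inequality with constant $d$. In particular, \eqref{eq:risk} and
\eqref{eq:chi} hold with $c=d$ for all $t\geq0$.

If the model is identifiable, then every predictor $q$ satisfies
\begin{equation}
\label{eq:opt}
\liminf_{t\to\infty}\; t\,\sup_{\theta\in\Theta}
\E_\theta\,\chi^2\bigl(p_\theta\,\|\,q(\cdot|x_{1:t})\bigr)\geq d.
\end{equation}
In that case $\qB$ is asymptotically minimax for the $\chi^2$ loss on the
whole of $\Theta$, and no predictor satisfies the Laplace inequality with
$c<d$.
\end{thm}

To avoid integration, we replace the posterior with an ellipsoid inside the
model. Call a pair $(\theta,\Sigma)$ \emph{admissible} if $\Sigma$ is a
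positive-definite matrix and $\theta+\Sigma^{1/2}B\subset\Theta$, where $B$
is the closed unit ball. Since $p_\theta$ is affine, the observed information is
\begin{equation}
J(\theta)\deq-\sum_{i=1}^t\partial^2_\theta\ln p_\theta(x_i)
=\sum_{i=1}^t\partial_\theta\ln p_\theta(x_i)\,
\transp{(\partial_\theta\ln p_\theta(x_i))}.
\end{equation}
Set $\kappa\deq80$ and
\begin{equation}
\label{eq:F}
F(\theta,\Sigma)\deq\sum_{i=1}^t\ln p_\theta(x_i)
-\frac12\Tr\bigl(\Sigma J(\theta)\bigr)+\frac\kappa2\ln\det\Sigma.
\end{equation}

\begin{thm}
\label{thm:V}
In every convex model of dimension $d$ and for every sample, $F$ has a unique
admissible maximizer $(\theta^V,\Sigma^V)$. It is obtained by two nested
concave maximizations, over $\Sigma$ and then over $\theta$. The predictor
$\qV(y|x_{1:t})\deq p_{\theta^V}(y)$ satisfies the Laplace inequality with
constant $80\,d$.
\end{thm}

The factor $80$ is not optimized. We do not know whether a rule of this kind
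can reach the constant $d$.

The closest earlier results on $\qB$ concern cumulated loss. For mixtures of
$d+1$ densities, $\qB$ is Cover's universal portfolio \cite{Cov91}, whose
regret after $n$ steps is at most $\ln\binom{n+d}{d}$ \cite{CO96}; see
\cite{HAK07} for general convex sets. This yields a Kullback--Leibler risk of
order $d\ln t/t$ for a time-average of $\qB$, and does not control $\chi^2$.
Theorem~\ref{thm:main} implies this regret bound.\footnote{Some term of
\eqref{eq:L} is at most $1+d/n$. Remove that observation and iterate, using
$\prod_{j\leq n}(1+d/j)=\binom{n+d}{d}$.} Excess risks of order $d/t$ are
known for exp-concave losses under boundedness and smoothness or Lipschitz
conditions \cite{KL15,Meh17}. For well-specified mixtures of finitely many
arbitrary densities, optimal high-probability Kullback--Leibler rates were
obtained in \cite{CLMQZ26}. Our risk bounds are in expectation only. They
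control the likelihood ratio itself, and they hold for every convex model
and under misspecification.

\paragraph*{Regularity assumptions.}
Apart from measurability in $x$, nothing is assumed beyond the definition of
a convex model. Identifiability, used only in the second half of
Theorem~\ref{thm:main}, means that distinct parameters give distinct
distributions. An observation with $p_\theta(x)=0$ for all $\theta$ is ignored
by both predictors and contributes $0$ to \eqref{eq:L}, so we may assume
there is none. Every other observation has $p_\theta(x)>0$ on the interior
of $\Theta$.

\paragraph{The Bayesian predictor.}
We derive the theorems from a few propositions, whose proofs are at the end
of the text. The first one shrinks $\Theta$ towards a point, a device used
for cumulated regret in \cite{BK99,HAK07}. Here the shrinking is
infinitesimal, and the first-order term is the leave-one-out sum.

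\begin{prop}
\label{prop:concave}
Let $f_1,\ldots,f_n\colon\Theta\to[0,\infty)$ be concave. For every
$\theta^*\in\Theta$,
\begin{equation}
\sum_{i=1}^n f_i(\theta^*)\int_\Theta\prod_{j\neq i}f_j(\theta)\dd\theta
\leq(n+d)\int_\Theta\prod_{j=1}^n f_j(\theta)\dd\theta.
\end{equation}
\end{prop}

Take $f_i(\theta)=p_\theta(x_i)$ and divide by the integral on the right.
This proves the first half of Theorem~\ref{thm:main}. Neither affinity nor
normalization is needed, so other losses are covered as well.

\begin{cor}
\label{cor:expconcave}
Let $\ell(\theta,x)$ be a real-valued loss such that
$e^{-\alpha\ell(\cdot,x)}$ is concave on $\Theta$ for all $x$, with $\alpha>0$.
Let $\bar\theta$ be the mean of the density on $\Theta$ proportional to
$\exp(-\alpha\sum_{i\leq t}\ell(\theta,x_i))$. For exchangeable data and every
$\theta\in\Theta$,
\begin{equation}
\E\bigl[\ell(\bar\theta,x_{t+1})-\ell(\theta,x_{t+1})\bigr]
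\leq\frac1\alpha\ln\Bigl(1+\frac d{t+1}\Bigr).
\end{equation}
\end{cor}

Optimality comes from the van Trees inequality, in the following form.

\begin{prop}
\label{prop:lower}
Let $p_\theta=p_0\,(1+\theta\cdot\psi)$ for $\theta\in[-r,r]^d$, where
$\psi_1,\ldots,\psi_d$ are centered and orthonormal in $L^2(p_0)$. Assume
$|\theta\cdot\psi|\leq\eta<1$ for all these $\theta$. For any predictor $q$
based on $t$ i.i.d.\ observations, both
$\sup_\theta\E_\theta\,\chi^2(p_\theta\|q)$ and
$4\sup_\theta\E_\theta\,\Hel^2(p_\theta,q)$ are at least
\begin{equation}
\frac{d}{1+\eta}\left(\frac t{1-\eta}+\frac{\pi^2}{r^2}\right)^{-1}.
\end{equation}
\end{prop}

In an identifiable convex model, put the origin at an interior point of
$\Theta$ and let $\psi\deq\partial_\theta p_\theta/p_0$. This function is
bounded because $p_\theta\geq0$ near the origin. It is centered, and its
covariance is invertible by identifiability, so a linear change of parameter
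makes it orthonormal. For any $\eta\in(0,1)$, Proposition~\ref{prop:lower}
then applies with $r$ small enough. Letting $t\to\infty$ and then $\eta\to0$
gives \eqref{eq:opt}. Together with \eqref{eq:chi}, this completes the proof of
Theorem~\ref{thm:main}.

\paragraph{The regularized ML predictor.}
Given an observation $x$ and an admissible pair $(\theta,\Sigma)$, write
\begin{equation}
a\deq\partial_\theta p_\theta(x),\qquad u\deq p_\theta(x),\qquad
s\deq\sqrt{\transp a\Sigma a},\qquad h\deq s^2/u^2.
\end{equation}
The vector $a$ does not depend on $\theta$. The minimum of the density at $x$
over the ellipsoid is $u-s\geq0$, so $h\leq1$. With
$g_x(\theta,\Sigma)\deq\ln u-h/2$, we have
$F=\sum_i g_{x_i}+\frac\kappa2\ln\det\Sigma$.

The main step is that between two admissible ellipsoids there is a third
one, with a quantified gain in volume and no loss in any $g_x$. This refines
the usual proof that a convex body has a unique inscribed ellipsoid of
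maximal volume.

\begin{prop}
\label{prop:mid}
Let $(\theta_0,\Sigma_0)$ and $(\theta_1,\Sigma_1)$ be admissible. There is an
admissible pair $(\bar\theta,\bar\Sigma)$ with
$\bar\theta=(\theta_0+\theta_1)/2$ such that, for every $x$,
\begin{align}
\label{eq:mid1}
2g_x(\bar\theta,\bar\Sigma)&\geq g_x(\theta_0,\Sigma_0)+g_x(\theta_1,\Sigma_1),
\\
\label{eq:mid2}
\frac{\det\bar\Sigma}{\sqrt{\det\Sigma_0\det\Sigma_1}}&\geq1+\frac Q{12},
\qquad Q\deq\frac{(u_1-u_0)^2+(s_1-s_0)^2}{s_0s_1}.
\end{align}
Here $u_j,s_j$ are the values of $u,s$ at $(\theta_j,\Sigma_j)$, and $Q\deq0$
if $a=0$. The left-hand side of \eqref{eq:mid2} exceeds $1$ unless the two
pairs coincide.
\end{prop}

This limits how much a prediction can drop when its own observation is left
out.

\begin{prop}
\label{prop:stab}
Let $(\theta^V,\Sigma^V)$ maximize $F$ for the sample $x_{1:n}$, and let
$h(x_i)$ be the value of $h$ for $x_i$ at this pair. For every $i$ and every
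$\theta^*\in\Theta$,
\begin{align}
\label{eq:stab}
\qV(x_i|x_{-i})&\geq\frac{p_{\theta^V}(x_i)}{1+h(x_i)},
\\
\label{eq:kkt}
\sum_{j=1}^n\bigl(1+h(x_j)\bigr)\frac{p_{\theta^*}(x_j)}{p_{\theta^V}(x_j)}
&\leq n+\kappa d.
\end{align}
\end{prop}

Inserting \eqref{eq:stab} into \eqref{eq:kkt} gives the Laplace inequality of
Theorem~\ref{thm:V}.

\paragraph{Geometric viewpoint.}
Both predictors are invariant under affine changes of $\theta$. Suppose the
optimal ellipsoid does not touch the boundary of $\Theta$. Then
$\Sigma^V=\kappa J(\theta^V)^{-1}$, and $\theta^V$ is a critical point of
\begin{equation}
\label{eq:pen}
\sum_{i=1}^t\ln p_\theta(x_i)+\kappa\ln\frac1{\sqrt{\det J(\theta)}}.
\end{equation}
Equivalently, $\theta^V$ solves the likelihood equations when each $x_i$ is
counted $1+h(x_i)$ times, with $\sum_ih(x_i)=\kappa d$ fictitious observations
in all. Linearizing at an interior ML estimate gives the shift
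\begin{equation}
\kappa\,J^{-1}\partial_\theta\ln\frac1{\sqrt{\det J}}=\frac\kappa t\,V(\thetaML),
\end{equation}
where $V$ is the vector field of \cite{Oll15} for the uniform prior and the
flat connection of $\theta$. This linearization is only an interpretation and
is not used in the proofs. Near the boundary, the constraint on the ellipsoid
takes over.

The penalty in \eqref{eq:pen} is Vaidya's volumetric barrier \cite{Vai96}.
J\'ez\'equel, Ostrovskii and Gaillard \cite{JOG22} combined it with a
logarithmic barrier on the simplex to obtain cumulated regret $O(d\ln n)$ for
portfolios, and interpreted it as a variational approximation of Cover's
algorithm. Inscribed ellipsoids play a similar role in convex optimization
\cite{TKE88}. What Theorem~\ref{thm:V} adds is the Laplace inequality, on an
arbitrary convex set.

Two simpler generalizations of Laplace's rule do not have this property. The
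SNML predictor, in the version of \cite{Oll15}, is proportional to the
probability of $y$ under the ML fit to the sample with $y$ appended. For
mixtures $p_w$ of given densities with weights $w$, the \emph{add-$b$ rule}
uses the $w$ that maximizes $\sum_i\ln p_w(x_i)+b\sum_j\ln w_j$, where $b>0$
does not depend on the sample or on its size.

\begin{prop}
\label{prop:neg}
There is a convex model of dimension $1$ in which neither SNML nor the average
of ML and SNML satisfies the Laplace inequality with any constant.

For every $d>8$, there is a model of mixtures of $d+1$ distributions in which
no add-$b$ rule satisfies it with a constant smaller than $d(d-8)/6$.
\end{prop}

\paragraph{Gaussian mixtures.}
The first bound in \eqref{eq:risk} is monotone in $p_\theta$ and does not
require the data to come from the model. So if a density $p$ satisfies
$p\leq(1+\eps)p_\theta$ for some $\theta$, then for all exchangeable data
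\begin{equation}
\label{eq:dom}
\E\,\frac{p(x_{t+1})}{q(x_{t+1}|x_{1:t})}\leq(1+\eps)\Bigl(1+\frac c{t+1}\Bigr),
\end{equation}
with $c=d$ for $\qB$ and $c=80d$ for $\qV$. A covering argument would pay
$d\ln(1/\eps)$ where \eqref{eq:dom} pays $d$.

Let $\varphi$ be the standard Gaussian density on $\R^D$. For $\sigma>0$, let
$\mathcal G$ be the set of densities $p(x)=\int\varphi(x-m)\,G(\mathrm dm)$,
where $G$ is a probability measure with
$\int e^{|m|^2/\sigma^2}G(\mathrm dm)\leq2$.

\begin{thm}
\label{thm:gauss}
Fix $D\geq1$ and $\sigma>0$. There are a constant $C$ and a predictor $q$, both
depending on $D$ and $\sigma$, such that for all $t\geq2$, all exchangeable
data and all $p\in\mathcal G$,
\begin{equation}
\label{eq:gauss}
\E\,\frac{p(x_{t+1})}{q(x_{t+1}|x_{1:t})}\leq1+C\,\frac{(\ln t)^D}t.
\end{equation}
For i.i.d.\ data from a density in $\mathcal G$, the minimax risks for the
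losses $\chi^2$, $\KL$ and $\Hel^2$ all have exact order $(\ln t)^D/t$ as
$t\to\infty$.
\end{thm}

The lower bound for sub-Gaussian mixing distributions is due to Kim
\cite{Kim14} for $D=1$ and to Kim and Guntuboyina \cite{KG22} in general. We
include a short proof covering every $\sigma$. The upper bounds of
\cite{Zha09,SG20} for the nonparametric ML estimator are $(\ln t)^{D+1}/t$, for
the Hellinger loss. The problem of the exact rate is discussed in \cite{JPW23}.

\paragraph{Proofs.}

\begin{dem}{Proposition~\ref{prop:concave}}
Let $Z\deq\int_\Theta\prod_jf_j$ and $Z_i\deq\int_\Theta\prod_{j\neq i}f_j$.
These are finite, since a concave function is bounded above on $\Theta$. For
$\eps>0$, the map $\theta\mapsto(\theta+\eps\theta^*)/(1+\eps)$ sends $\Theta$
into itself, with Jacobian $(1+\eps)^{-d}$. By concavity and nonnegativity,
\begin{align*}
Z&\geq(1+\eps)^{-d}\int_\Theta\prod_j
f_j\Bigl(\frac{\theta+\eps\theta^*}{1+\eps}\Bigr)\dd\theta
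\\&\geq(1+\eps)^{-n-d}\int_\Theta\prod_j
\bigl(f_j(\theta)+\eps f_j(\theta^*)\bigr)\dd\theta
\\&\geq(1+\eps)^{-n-d}\Bigl(Z+\eps\sum_if_i(\theta^*)Z_i\Bigr).
\end{align*}
Hence $\sum_if_i(\theta^*)Z_i\leq Z\,((1+\eps)^{n+d}-1)/\eps$. Let $\eps\to0$.
\end{dem}

\begin{dem}{Corollary~\ref{cor:expconcave}}
Take $n=t+1$ and $f_i=e^{-\alpha\ell(\cdot,x_i)}$. Let $\bar\theta_{-i}$ be the
mean computed from $x_{-i}$. Jensen's inequality gives
$f_i(\bar\theta_{-i})\geq Z/Z_i$, so
$\sum_if_i(\theta)/f_i(\bar\theta_{-i})\leq n+d$. By exchangeability,
$\E[f_n(\theta)/f_n(\bar\theta)]\leq1+d/n$. Apply Jensen's inequality to the
logarithm.
\end{dem}

\begin{dem}{Proposition~\ref{prop:lower}}
Give the coordinates of $\theta$ independent priors with density
$r^{-1}\cos^2(\pi\theta_j/2r)$ on $[-r,r]$. Each has Fisher information
$\pi^2/r^2$. The Fisher information of the sample about $\theta_j$ is
$t\int p_0^2\psi_j^2/p_\theta\leq t/(1-\eta)$. The van Trees inequality
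\cite{GL95} states that, for a smooth scalar model and a smooth prior vanishing
at the endpoints, the Bayes mean squared error is at least the inverse of the
sum of the prior information and the average sample information. Apply it to
each $\theta_j$, conditionally on the other coordinates. The posterior
covariance $\Gamma$ then satisfies
\[
\E\Tr\Gamma\geq d\left(\frac t{1-\eta}+\frac{\pi^2}{r^2}\right)^{-1}.
\]

Let $m(y)$ and $v(y)$ be the posterior mean and variance of $p_\theta(y)$. Then
$\int m=1$ and $\int v/p_0=\Tr\Gamma$, and both $m$ and $\sqrt{m^2+v}$ are at
most $(1+\eta)p_0$. By Cauchy--Schwarz, the posterior mean of
$1+\chi^2(p_\theta\|q)$ is
\[
\int\frac{m^2+v}q\geq\left(\int\sqrt{m^2+v}\right)^2
=\left(1+\int\frac v{m+\sqrt{m^2+v}}\right)^2
\geq1+\frac{\Tr\Gamma}{1+\eta}.
\]
The posterior mean of $\Hel^2(p_\theta,q)$ is at least the integral of the
posterior variance of $\sqrt{p_\theta}$. Since
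$(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\geq
(p_\theta-p_{\theta'})^2/(4(1+\eta)p_0)$, this integral is at least
$\Tr\Gamma/(4(1+\eta))$. Take expectations.
\end{dem}

\begin{dem}{Proposition~\ref{prop:mid}}
The statement is invariant under affine changes of parameter, so assume
$\theta_0=0$ and $\Sigma_0=I$. Put $z\deq\theta_1$, $A\deq\Sigma_1^{1/2}$, and
\begin{equation}
\bar\Sigma\deq A+\frac{(A-I)^2+z\transp z}{12}.
\end{equation}
For any vector $v$, set $s_0=|v|$, $s_1=|Av|$ and
$\bar s=(\transp v\bar\Sigma v)^{1/2}$. For $v=a$ this agrees with the earlier
notation. Since $\transp vAv\leq s_0s_1$,
\begin{equation}
\label{eq:sbar}
\bar s^2=\frac56\,\transp vAv+\frac{s_0^2+s_1^2+(z\cdot v)^2}{12}
\leq s_0s_1+\frac{(s_1-s_0)^2+(z\cdot v)^2}{12}.
\end{equation}

We first check admissibility. Let $\alpha\deq z\cdot v$ and
$\beta\deq s_1-s_0$. From $\alpha^2\leq2(\alpha+\beta)^2+2\beta^2$ and
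\eqref{eq:sbar},
\[
\bar s^2\leq s_0s_1+\frac{\beta^2+(\alpha+\beta)^2}4
\leq\left(\frac{s_0+s_1+|\alpha+\beta|}2\right)^2.
\]
Hence $\frac12z\cdot v+\bar s\leq\max(s_0,\,z\cdot v+s_1)$. The left-hand side
is the support function of the new ellipsoid at $v$. The right-hand side is
that of the convex hull of the two given ellipsoids. So the new ellipsoid lies
in $\Theta$.

Now take $v=a$, so that $z\cdot a=u_1-u_0$. Put $\bar u\deq(u_0+u_1)/2$,
$y\deq(u_1-u_0)/(u_0+u_1)$ and $\rho_j\deq s_j/u_j=\sqrt{h_j}\leq1$. Then
\[
s_0s_1\leq\bar u^2\rho_0\rho_1,\qquad u_1-u_0=2\bar uy,\qquad
s_1-s_0=\bar u\bigl(\rho_1-\rho_0+y(\rho_0+\rho_1)\bigr).
\]
In particular $(s_1-s_0)^2\leq\bar u^2(2(\rho_1-\rho_0)^2+8y^2)$, and
\eqref{eq:sbar} gives
\[
\bar h\deq\frac{\bar s^2}{\bar u^2}
\leq\rho_0\rho_1+\frac{(\rho_1-\rho_0)^2}6+y^2\leq\frac{h_0+h_1}2+y^2.
\]
On the other hand, $2\ln\bar u-\ln u_0-\ln u_1=-\ln(1-y^2)\geq y^2$. These two
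inequalities give \eqref{eq:mid1}.

Finally, $\bar\Sigma-A$ is positive semidefinite, and it vanishes only if the
two pairs coincide. So all eigenvalues of $A^{-1}\bar\Sigma$ are at least $1$.
Their product is the left-hand side of \eqref{eq:mid2}, and it is at least the
largest of them. If $a\neq0$, the largest is at least
\[
\frac{\transp a\bar\Sigma a}{\transp aAa}
=1+\frac{|Aa-a|^2+(z\cdot a)^2}{12\,\transp aAa}\geq1+\frac Q{12},
\]
because $|Aa-a|\geq|s_1-s_0|$ and $\transp aAa\leq s_0s_1$.
\end{dem}

\begin{dem}{Proposition~\ref{prop:stab}}
Let $(\theta_0,\Sigma_0)$ maximize $F$, let $(\theta_1,\Sigma_1)$ maximize
$F'\deq F-g_{x_i}$, and let $(\bar\theta,\bar\Sigma)$ be given by
Proposition~\ref{prop:mid}. By optimality,
\[
F(\theta_0,\Sigma_0)+F'(\theta_1,\Sigma_1)
\geq2F'(\bar\theta,\bar\Sigma)+g_{x_i}(\bar\theta,\bar\Sigma).
\]
Apply \eqref{eq:mid1} to every observation and \eqref{eq:mid2} to $x_i$. With
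$u_j$, $s_j$, $h_j$ and $Q$ referring to $x_i$, and $\gamma\deq\ln(u_0/u_1)$, we
get
\begin{equation}
\label{eq:key}
\kappa\ln\Bigl(1+\frac Q{12}\Bigr)
\leq\frac{g_{x_i}(\theta_0,\Sigma_0)-g_{x_i}(\theta_1,\Sigma_1)}2
=\frac\gamma2+\frac{h_1-h_0}4.
\end{equation}
Inequality \eqref{eq:stab} says that $\gamma\leq\ln(1+h_0)$. We may assume
$\gamma>0$, so that $a\neq0$.

Let $M\deq\max(h_0,h_1)\leq1$. As $s_0s_1\leq Mu_0u_1$, the definition of $Q$
gives $e^\gamma-2+e^{-\gamma}\leq MQ$ and $s_1/s_0-2+s_0/s_1\leq Q$. Since
$w^2\leq e^w-2+e^{-w}$ for all real $w$, it follows that
\begin{equation}
\label{eq:three}
e^\gamma\leq Q+2,\qquad\gamma\leq\sqrt{MQ},\qquad
\ln\frac{h_1}{h_0}=2\ln\frac{s_1}{s_0}+2\gamma\leq4\sqrt Q.
\end{equation}
From \eqref{eq:key} and the first of these bounds,
\[
1+\frac{\kappa Q}6\leq\Bigl(1+\frac Q{12}\Bigr)^{2\kappa}
\leq e^{\gamma+1/2}\leq2(Q+2).
\]
With $\kappa=80$ this forces $Q\leq1$. The left-hand side of \eqref{eq:key} is
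therefore at least $\kappa Q/(12+Q)\geq6Q$.

If $h_1>h_0$, then $h_1-h_0\leq h_1\ln(h_1/h_0)$. So in all cases
$h_1-h_0\leq4M\sqrt Q$, and the right-hand side of \eqref{eq:key} is at most
$\frac32\sqrt{MQ}$. Thus $\sqrt Q\leq\sqrt M/4$. Returning to \eqref{eq:three},
we obtain $\gamma\leq M/4$ and $h_1\leq e\,h_0$. Since $e/4<\ln2$ and $h_0\leq1$,
\[
\gamma\leq\frac e4\,h_0\leq h_0\ln2\leq\ln(1+h_0).
\]
This proves \eqref{eq:stab}.

For \eqref{eq:kkt}, note that
$\bigl((1-\eps)\theta^V+\eps\theta^*,(1-\eps)^2\Sigma^V\bigr)$ is admissible for
$0\leq\eps<1$, by convexity of $\Theta$. Let $u^*\deq p_{\theta^*}(x)$. At
$\eps=0$, the derivatives of $\ln u$, $h$ and $\ln\det\Sigma$ along this path
are $u^*/u-1$, $-2hu^*/u$ and $-2d$. So the derivative of $F$ is the left-hand
side of \eqref{eq:kkt} minus $n+\kappa d$. It is nonpositive by optimality.
\end{dem}

\begin{dem}{Theorem~\ref{thm:V}}
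Admissible pairs form a bounded set, on which $F$ is continuous and
$F\leq\mathrm{const}+\frac\kappa2\ln\det\Sigma$. So the superlevel sets of $F$ are
compact, and a maximizer exists. Two distinct maximizers would be improved by
the pair of Proposition~\ref{prop:mid}, so it is unique.

For fixed $\theta$ in the interior of $\Theta$, the function $F$ is concave in
$\Sigma$. Admissibility is expressed by the linear constraints
$\transp v\Sigma v\leq(\max_{\theta'\in\Theta}v\cdot(\theta'-\theta))^2$ for
$v\in\R^d$. The function $\theta\mapsto\max_\Sigma F(\theta,\Sigma)$ is locally
bounded on the interior of $\Theta$, and it is midpoint concave by
Proposition~\ref{prop:mid}. Hence it is concave. The Laplace inequality was
derived above from Proposition~\ref{prop:stab}.
\end{dem}

\begin{dem}{Proposition~\ref{prop:neg}}
Let $p_\theta=(\frac12,\frac\theta2,\frac{1-\theta}2)$ on three letters, with
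$\theta\in[0,1]$, and let the sample contain only the first letter. Each letter
has probability $\frac12$ after refitting, so SNML is uniform. The left-hand
side of \eqref{eq:L} is $3n/2$ for SNML and $6n/5$ for the average of ML and SNML.

For the second statement, let $k\deq d-1$ and take the alphabet
$\{1,\ldots,k,*,\bot\}$. The components are $p_*\deq\delta_*$, the uniform
distribution $p_0$ on $\{1,\ldots,k\}$, and $p_j\deq(\delta_j+\delta_\bot)/2$
for $1\leq j\leq k$. On $n$ copies of $*$, the left-hand side of \eqref{eq:L}
for $p_*$ is $n+ndb/(n-1+b)$. Letting $n\to\infty$ gives $c\geq db$. This is
enough if $b\geq(d-8)/6$, so assume instead that $k>6b+7$.

Let $m\deq\lceil2b\rceil$. Take a sample with $m$ copies of each of $1,\ldots,k$,
completed with copies of $*$, and leave out one copy of the letter $1$. The
counts become $m_1=m-1$ and $m_j=m$ for $j\geq2$. Let
$\lambda\deq(n-1+(d+1)b)\,w$ be the rescaled add-$b$ weights, and
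$u_j\deq\lambda_0/k+\lambda_j/2$. Then $\lambda$ is the unique maximizer of
$\sum_i\ln p_\lambda(x_i)+\sum_j(b\ln\lambda_j-\lambda_j)$. So
$\lambda_0,\ldots,\lambda_k$ do not depend on $n$, and
\begin{equation}
\label{eq:addb}
\frac{m_j}{2u_j}+\frac b{\lambda_j}=1\quad(1\leq j\leq k),\qquad
\frac1k\sum_{j=1}^k\frac{m_j}{u_j}+\frac b{\lambda_0}=1.
\end{equation}

We claim that $u_1<m$. Otherwise \eqref{eq:addb} gives $\lambda_1/2\leq bm/(m+1)$,
so
\[
\frac{\lambda_0}k\geq m-b+\frac b{m+1}\geq\frac m2.
\]
For $j\geq2$, \eqref{eq:addb} gives $\lambda_0/k=u_j-bu_j/(2u_j-m)$ with
$u_j>m/2$. This is a concave function of $u_j$, so it is at most its tangent at
$m$, which is $m-b+(1+b/m)(u_j-m)$. Therefore $u_j\geq m(1+\eps)$, where
$\eps\deq b/((m+1)(m+b))\leq1/m$. It follows that $m_j/u_j\leq1/(1+\eps)$ for all
$j$, including $j=1$. The last equation of \eqref{eq:addb} now yields
\[
\frac{km}2\leq\lambda_0\leq(m+1)(m+b)+b\leq\frac{m(3m+4)}2.
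\]
Thus $k\leq3m+4<6b+7$, a contradiction.

By symmetry between the letters $1,\ldots,k$, the left-hand side of \eqref{eq:L}
for $p_0$ is at least $(n-1)m/u_1$. As $m/u_1>1$ does not depend on $n$, no
constant $c$ works.
\end{dem}

\begin{dem}{Theorem~\ref{thm:gauss}}
Let $L\deq\ln t$ and $\tau\deq\sigma^2+2$. Implied constants depend on $D$ and
$\sigma$ only. Every $p\in\mathcal G$ satisfies
\[
p(x)\leq2\sup_m\varphi(x-m)e^{-|m|^2/\sigma^2}\leq e^{-|x|^2/\tau},
\qquad|\hat p(\omega)|\leq e^{-|\omega|^2/2},
\]
where $\hat p(\omega)=\int e^{-i\omega\cdot x}p(x)\dd x$. Let
$R\deq\sqrt{2\tau L}$, $K\deq[-R,R]^D$ and $N\deq\lceil2R\sqrt L/\pi\rceil$.
Consider all probability densities that are equal to a real trigonometric
polynomial $\sum_{|k|_\infty\leq N}c_ke^{i\pi k\cdot x/R}$ on $K$, and to a
multiple of $e^{-|x|^2/\tau}$ outside $K$. They form a convex model of dimension
$d=(2N+1)^D=O(L^D)$. It is compact because the Fourier coefficients of a
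nonnegative function are bounded in terms of its integral.

For $p\in\mathcal G$, the periodization $P(x)\deq\sum_{j\in\Z^D}p(x+2Rj)$ is
continuous. It satisfies $P\geq p$ and $\int_KP=1$, and its Fourier coefficients
are $(2R)^{-D}\hat p(\pi k/R)$. Let $P_N$ be its Fourier series truncated to
$|k|_\infty\leq N$. Then $|P-P_N|\leq(2R)^{-D}\eps_1$, where
\[
\eps_1\deq\sum_{|k|_\infty>N}e^{-\pi^2|k|^2/2R^2}
\leq e^{-L}\sum_{k\in\Z^D}e^{-\pi^2|k|^2/4R^2}=O(L^{D/2}/t).
\]
Likewise,
\[
\eps_2\deq\int_{\R^D\setminus K}e^{-|x|^2/\tau}\dd x
\leq e^{-L}\int_{\R^D}e^{-|x|^2/2\tau}\dd x=O(1/t).
\]
The function equal to $P_N+(2R)^{-D}\eps_1$ on $K$ and to $e^{-|x|^2/\tau}$
outside $K$ dominates $p$, and its integral is $1+\eps_1+\eps_2$. After
normalization it belongs to the model. So \eqref{eq:dom} holds with
$\eps=\eps_1+\eps_2$. This proves \eqref{eq:gauss}, using either $\qB$ or $\qV$
in the model chosen for time $t$. For data drawn from $p$, it bounds the
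$\chi^2$ risk and therefore the other two.

For the lower bound it is enough to treat $\Hel^2$, with $t$ large. Let
$\delta\deq2\pi\sqrt{D/L}\leq1$, and let $S$ be the set of nonzero points
$m\in\delta\Z^D$ with $|m|^2\leq\sigma^2L/8$. Its cardinality $d'$ has order
$L^D$. For $\xi\in\R^S$ with $|\xi|_\infty\leq t^{-1/4}/2$, put
\[
p_\xi\deq\varphi+\sum_{m\in S}(t^{-1/4}+\xi_m)\bigl(\varphi(\cdot-m)-\varphi\bigr).
\]
The mixing measure has exponential moment at most $1+\frac32d't^{-1/8}$, and its
mass at the origin tends to $1$. So for large $t$ we have $p_\xi\in\mathcal G$ and
$|p_\xi-p_0|\leq p_0/2$. Using $p_0\leq1$, and restricting Plancherel's formula to
frequencies in $[-\pi/\delta,\pi/\delta]^D$,
\[
\int\frac{(p_\xi-p_0)^2}{p_0}\geq\int(p_\xi-p_0)^2
\geq\delta^{-D}e^{-D\pi^2/\delta^2}|\xi|^2\geq t^{-1/4}|\xi|^2.
\]
Choose linear coordinates $\theta$ in which the quadratic form on the left is
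$|\theta|^2$. On the cube $|\theta|_\infty\leq t^{-1/2}$ we then have
$|\xi|\leq\sqrt{d'}\,t^{-3/8}\leq t^{-1/4}/2$ for large $t$.
Proposition~\ref{prop:lower} applies with $r=t^{-1/2}$ and $\eta=1/2$. It bounds
the minimax $\Hel^2$ risk from below by $d'/(6(2+\pi^2)t)$, which has order $L^D/t$.
\end{dem}

\end{document}
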